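# How Much Memory Does It Take to Beat a Gaussian Prior? A Rate–Distortion Answer for Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained model often passes its knowledge to the next task as a Gaussian prior centered at its weights. We ask how many bits about past data a learner must keep in order to do better. We answer this for high-dimensional linear regression, assuming only moment bounds on the inputs. Let each task have order $d$ samples in dimension $d$, and let $R$ be the number of bits needed to encode a constant fraction of the energy of one input. Then order $dR$ bits suffice to improve on maximum a posteriori (MAP) regression by a constant. Conversely, every $B$-bit learner that does so has $B+d\gtrsim dR/\log(e+d/R)$, and the logarithm cannot be removed in general. The threshold is exactly of order $d^2$ for concentrated, sub-Gaussian or log-concave inputs. It is exactly of order $d^{1+1/\ell}$ for spherical polynomial features of degree $\ell$. Below the threshold, MAP regression is asymptotically optimal among all learners.

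**Index Terms:** Random matrix theory, priors in learning, memory lower bounds, rate–distortion theory

## 1. INTRODUCTION

Random matrix theory gives the exact risk of ridge regression when the dimension and the sample size are proportional [2, 3]. For concentrated data, the answer depends on the input law only through its covariance [4]. Tiomoko and Schnoor [1] carry this analysis over to a Gaussian prior centered at an informed guess, and name fine-tuning, curriculum learning and forecasting as its intended uses.

In these uses the guess is a model trained on earlier data. It is only one of many things that could have been kept: one could also store curvature [5], examples, or any other summary. A risk formula for one estimator does not say whether these would be better. We compare MAP regression with all summaries of a given size, and show that the outcome is governed by the rate–distortion curve of a single input.

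1. **A criterion for every distribution.** A memory that can hold a coarse copy of the past inputs beats MAP regression (Theorem 2). Up to a logarithmic factor, no smaller memory does (Theorem 1). We assume neither independent features nor concentration.
2. **Gaussian priors reach the threshold.** If any learner gains a constant with $B$ bits, then a Gaussian prior with a data-dependent covariance gains a constant with $O(B+d)$ bits (Theorem 3).
3. **Exact thresholds.** Under the concentration hypothesis of [1], the threshold is $d^2$ whatever the concentration exponent. For kernel features it is the size of the raw data set. Two input laws with the same random matrix risk formulas can thus have polynomially different thresholds.

Earlier sharp analyses fix a class of learners: isotropic penalties [6], low-rank penalties [7], or schemes that keep coordinatewise marginals [8]. For arbitrary learners, Raz [9] proved a quadratic memory bound for parities, and Sharan, Sidford and Valiant [10] treated regression. The optimal order of samples under quadratic memory was obtained in [11]. These regression bounds concern Gaussian inputs with little or no noise. Other memory requirements for continual learning appear in [12–14], and the need to memorize training data is established for particular problems in [15, 16]. We know of no earlier result that derives the memory requirement from a general input distribution.

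## 2. ASSUMPTIONS AND SETUP

There are $T\ge2$ tasks, one output, and a known initial guess $\theta_0\in\mathbb R^d$. The teacher and the data of task $t$ are
$$
\theta_t=\theta_{t-1}+\mathcal N(0,\Lambda_t),\qquad y_t=X_t^\top\theta_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I).
$$
The design $X_t\in\mathbb R^{d\times n_t}$ has i.i.d. columns with law $P_t$ and second moment matrix $\Sigma_t$. Increments, designs and noises are independent. The matrix $\Lambda_1$ describes the prior mismatch. The later $\Lambda_t$ describe drift and may vanish. Test inputs have second moment matrix $\Sigma$.

**Assumption 1 (Data).** The eigenvalues of $\Sigma_t$ and $\Sigma$ lie in $[1/K,K]$, and $\mathbb E_{P_t}\|x\|^4\le Kd^2$.

**Assumption 2 (Scaling).** $T\le K$, and $n_t/d$ and $\sigma^2$ lie in $[1/K,K]$. Moreover $\Lambda_t\preceq (K/d)I$ and $\Lambda_1\succeq I/(Kd)$.

MAP regression uses each estimate as the center of the next prior. Starting from $\hat\theta_0=\theta_0$ and $C_0=0$, set
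$$
\begin{aligned}
\Gamma_t&=C_{t-1}+\Lambda_t, & Q_t&=(\Gamma_t^{-1}+\sigma^{-2}X_tX_t^\top)^{-1},\\
C_t&=\mathbb E\,Q_t, & \hat\theta_t&=Q_t(\sigma^{-2}X_ty_t+\Gamma_t^{-1}\hat\theta_{t-1}).
\end{aligned}\tag{1}
$$
The prior covariances $\Gamma_t$ are deterministic, so only the weights are carried between tasks. For scalar $\Gamma_t$ this is the estimator of [1]. Its error satisfies
$$
\theta_t-\hat\theta_t=Q_t\Gamma_t^{-1}(\theta_t-\hat\theta_{t-1})-\sigma^{-2}Q_tX_t\xi_t.\tag{2}
$$
By induction, this error has second moment $Q_t$ given $X_t$. The test risk is therefore exactly $\mathcal R_{\rm MAP}=\sigma^2+\operatorname{tr}(\Sigma C_T)$.

**Definition 1 (Learners and gain).** A $B$-bit learner starts from a constant $M_0$ and forms states $M_t=f_t(M_{t-1},X_t,y_t)$ for $t<T$, each with at most $2^B$ values. It outputs $\hat\theta=f_T(M_{T-1},X_T,y_T)$. The maps are arbitrary measurable functions and may depend on all the laws above. We put
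$$
\mathcal R=\sigma^2+\mathbb E\|\Sigma^{1/2}(\hat\theta-\theta_T)\|^2,\qquad
\operatorname{Gain}(B)=\mathcal R_{\rm MAP}-\inf_{B\text{-bit learners}}\mathcal R .
$$

Randomization does not help, since the best seed can be fixed. Nonlinear predictors do not help either, since the conditional mean of a test label is linear in the test input.

**Definition 2 (Encodable energy).** Let
$$
\rho(b)=\max_{t<T}\ \sup_Z\ \frac1d\,\mathbb E\big\|\mathbb E[x\mid Z]\big\|^2,\qquad x\sim P_t,
$$
where $Z$ ranges over functions of $x$ with at most $2^b$ values.

For one input law, $d\rho(b)$ equals $\mathbb E\|x\|^2$ minus the distortion of the best $b$-bit vector quantizer. It involves neither the labels nor the learning problem.

**Conventions.** In Section 3 and in the next paragraph we take $\sigma=1$, by rescaling the data and enlarging $K$. The letters $c$ and $L$ denote positive constants that may change from line to line. They depend only on $K$ and on the $\epsilon$ of the statement at hand. Information is measured in nats. Put $\nu=K^2/d$. Induction and the inequality $\mathbb EQ_t\succeq(\mathbb EQ_t^{-1})^{-1}$ give, for $t\ge1$,
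$$
0\prec Q_t\preceq\Gamma_t\preceq\Lambda_1+\dots+\Lambda_t\preceq\nu I,\qquad C_t\succeq I/(Ld).
$$

**Rounding.** Consider the updates in (1) with any prior covariances between $I/(Ld)$ and $\nu I$, possibly depending on earlier designs. By (2), each update multiplies the error by a matrix of norm at most $L$ and adds noise of covariance at most $\nu I$. Given the designs everything is Gaussian, so $\mathbb E\|\hat\theta_t-\theta_0\|^4\le L$.

Fix $\delta\le1$. After each task, project the estimate on the ball of radius $1/\delta$ around $\theta_0$, and round it to a $\delta$-net with at most $(3/\delta^2)^d$ points. The projection is 1-Lipschitz and moves the exact estimate by at most $L\delta$ in root mean square. By induction the risk changes by at most $L\delta$. In particular, $\mathcal R_{\rm MAP}+o(1)$ is attainable whenever $B/d\to\infty$.

## 3. MAIN RESULTS

Under Assumptions 1 and 2, for every $\epsilon>0$ there are $c,L,d_0>0$, depending only on $\epsilon$ and $K$, such that the following theorems hold for $d\ge d_0$.

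**Theorem 1 (Necessary memory).** *If $\operatorname{Gain}(B)\ge\epsilon$ and $b=1+B/d$, then*
$$
\rho\big(L\,b\log(e+d/b)\big)\ge c .
$$

**Theorem 2 (Sufficient memory).** *If $\rho(b)\ge\epsilon$, then $\operatorname{Gain}\big(Ld(b+1)\big)\ge c$.*

**Theorem 3 (Gaussian priors suffice).** *If $\operatorname{Gain}(B)\ge\epsilon$, then risk at most $\mathcal R_{\rm MAP}-c$ is attained with $L(B+d)$ bits by a rounded version of (1) in which one prior covariance $\Gamma_{t+1}$ depends on $X_t$.*

Besides the Donsker–Varadhan inequality, we use four standard facts. Here $W_2$ is the Wasserstein distance.

- **(F1)** $W_2^2(\mu,\mathcal N(m,A))\le2\|A\|\,\mathrm{KL}(\mu\|\mathcal N(m,A))$ [17].
- **(F2)** $\mathrm{KL}(\mu*\mathcal N(0,aI)\,\|\,\mu'*\mathcal N(0,aI))\le W_2^2(\mu,\mu')/(2a)$, by convexity of KL.
- **(F3)** Suppose an event has probability at most $e^{-k}$ under the product of the laws of $u$ and $v$. Under their joint law, it has probability at most $(I(u;v)+1)/k$.
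- **(F4)** Independent centered symmetric $d\times d$ matrices $A_1,\dots,A_N$ of norm at most 1 satisfy $\mathbb E\operatorname{tr}e^{\lambda\sum_jA_j}\le d\,e^{N\lambda^2/2}$. This follows from $\mathbb Ee^{\lambda A_j}\preceq\cosh(\lambda)I$ and the Golden–Thompson inequality, as in [18].

**Ghost inputs.** Fix a task and drop its index. Thus $X=[x_1,\dots,x_n]$, $Q=(\Gamma^{-1}+XX^\top)^{-1}$ and $C=\mathbb EQ$. Let $Q_{-i}$ be $Q$ computed without $x_i$. Then
$$
Q_{-i}-Q=\frac{Q_{-i}x_ix_i^\top Q_{-i}}{1+x_i^\top Q_{-i}x_i}\tag{3}
$$
has rank at most one and lies between $0$ and $\nu I$.

Let $U$ be any random variable jointly distributed with $X$. Given $(U,X)$, draw *ghosts* $x_1',\dots,x_n'$ independently, with $x_i'$ following the conditional law of $x_i$ given $(U,x_{<i})$. This is a decoupled tangent sequence in the sense of [19]. Each ghost has marginal law $P$, and
$$
\sum_iI(x_i';U,X)=\sum_iI(x_i;U,x_{<i})=I(X;U).\tag{4}
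$$
Define
$$
\gamma(U)=\frac1n\sum_i\mathbb E\big[x_i'^\top(C-Q)x_i'\big]_+ .
$$
This measures how far the posterior variance at a ghost falls below its average over fresh training sets. Our key lemma says that, unless this happens, the estimation error looks like $\mathcal N(0,C)$ to someone who knows $U$.

**Lemma 1 (Entropic deterministic equivalent).** *Let $\Delta\sim\mathcal N(0,Q)$ given $U$, $X$ and the ghosts. Put*
$$
w(x)=(1+x^\top Cx)^{-1},\qquad \Sigma_w=\mathbb E[w(x)xx^\top],\qquad \tilde C=(\Gamma^{-1}+n\Sigma_w)^{-1}.
$$
*Then, for every $\Gamma\succ0$,*
$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(\Delta|U)\,\|\,\mathcal N(0,C)\big)+\mathrm{KL}\big(\mathcal N(0,C)\,\|\,\mathcal N(0,\tilde C)\big)\le\frac n2\gamma(U)+\frac12\log(e\sqrt n).
$$

*Proof.* We first bound the log-determinant through an expected determinant, a device also used in [20]. We have
$$
\det(I+\Gamma XX^\top)=\sum_{J\subset[n]}\det(X_J^\top\Gamma X_J).
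$$
For $|J|=k$, the Cauchy–Binet formula and independence give
$$
\mathbb E\Big[\det(X_J^\top\Gamma X_J)\prod_{j\in J}w(x_j)\Big]=k!\,\mathsf e_k(\Gamma\Sigma_w),
$$
where $\mathsf e_k$ is the $k$-th elementary symmetric polynomial of the eigenvalues. With $\bar w=\mathbb Ew$, it follows that
$$
\mathbb E\Big[\det(I+\Gamma XX^\top)\prod_iw(x_i)\Big]
=\frac{n!}{n^n}\sum_{k\le n}\frac{(n\bar w)^{n-k}}{(n-k)!}\,\mathsf e_k(n\Gamma\Sigma_w)
\le e\sqrt n\,e^{n(\bar w-1)}\det(I+n\Gamma\Sigma_w).
$$
We used $z^j/j!\le e^z$ and $n!\le e\sqrt n\,(n/e)^n$. Jensen's inequality now yields
$$
\mathbb E\log\det Q^{-1}-\log\det\tilde C^{-1}\le n\,\mathbb E[w-1-\log w]+\log(e\sqrt n).
$$
The definition of $w$ gives $\operatorname{tr}(\Sigma_wC)=1-\bar w$, so
$$
\mathbb E\operatorname{tr}\big[(\tilde C^{-1}-Q^{-1})Q\big]=n(1-\bar w)-\sum_i\mathbb E\langle x_i,\Delta\rangle^2 .
$$
Set $f(x,\Delta)=-\frac12\log w(x)-\frac12\langle x,\Delta\rangle^2$. Half the sum of the last two displays is
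$$
\mathbb E\,\mathrm{KL}\big(\mathcal N(0,Q)\|\mathcal N(0,\tilde C)\big)\le\sum_i\mathbb Ef(x_i,\Delta)+\tfrac12\log(e\sqrt n).\tag{5}
$$

By the chain rule, the left side of (5) equals
$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(\Delta|U)\|\mathcal N(0,\tilde C)\big)+\sum_iI(\Delta;x_i\mid U,x_{<i}).
$$
Since $\mathbb E\Delta\Delta^\top=C$, the first term is the left side of the lemma. The $i$-th information is the divergence between the laws of $(U,x_{<i},x_i,\Delta)$ and $(U,x_{<i},x_i',\Delta)$. By Donsker–Varadhan, it is at least $\mathbb Ef(x_i,\Delta)-\log\mathbb Ee^{f(x_i',\Delta)}$. Integrating over $\Delta$ gives
$$
\mathbb Ee^{f(x_i',\Delta)}=\mathbb E\sqrt{\frac{1+x_i'^\top Cx_i'}{1+x_i'^\top Qx_i'}}\le1+\frac12\mathbb E\big[x_i'^\top(C-Q)x_i'\big]_+ .
$$
Substitute this into (5). The terms $\mathbb Ef(x_i,\Delta)$ cancel, and the lemma follows. ∎

**From one task to many.** After the first task, the learner's posterior need not be Gaussian. We control its distance from a Gaussian by an argument in the spirit of the HWI inequality [21].

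**Lemma 2.** *If $\operatorname{Gain}(B)\ge\epsilon$ and $d\ge d_0$, then for some task $t<T$ there is a variable $U$ with $I(X_t;U)\le L(B+d)$ and $\gamma(U)\ge c$.*

*Proof.* Take a learner with $\mathcal R\le\mathcal R_{\rm MAP}-\epsilon/2$, and fix $s\in(0,1]$. Until $s$ is chosen, the constants depend only on $K$.

Run a dithered version of (1) next to the learner. Start from $m_0=\theta_0$ and $C_0^s=0$. Let $Q_t^s$ and $\mu_t$ be the matrix and the estimate given by (1) with prior center $m_{t-1}$ and prior covariance $\Gamma_t^s=C_{t-1}^s+\Lambda_t$. With independent standard Gaussian vectors $g_t$, put
$$
m_t=\mu_t+\sqrt{s/d}\,g_t,\qquad C_t^s=\mathbb EQ_t^s+(s/d)I .
$$
As in (2), $\theta_t-\mu_t$ has second moment $Q_t^s$ given $X_t$, and $\theta_t-m_t$ has second moment $C_t^s$. Induction gives $Q_t\preceq Q_t^s\preceq(1+Ls)Q_t$, and likewise for $C_t^s$.

Let $U_t=(M_t,m_t)$, which is a function of $V_t=(U_{t-1},X_t,y_t,g_t)$. Since $\mathbb E\|\mu_t-\theta_0\|^2\le L$, the capacity of the Gaussian channel gives
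$$
I(X_t;U_t)\le B+\tfrac d2\log(1+L/s).\tag{6}
$$
Write $h$ for differential entropy and $h_G(A)=\frac12\log\det(2\pi eA)$. Define $\delta_0=0$ and
$$
d\,\delta_t=\mathbb E\,\mathrm{KL}\big(\mathcal L(\theta_t|U_t)\|\mathcal N(m_t,C_t^s)\big)=h_G(C_t^s)-h(\theta_t|U_t).
$$
Adding the teacher's increment does not increase this divergence. By the chain rule, a Bayesian update with a common likelihood does not increase it in expectation. Hence
$$
\mathbb E\,h_G(Q_t^s)-h(\theta_t|V_t)=\mathbb E\,\mathrm{KL}\big(\mathcal L(\theta_t|V_t)\|\mathcal N(\mu_t,Q_t^s)\big)\le d\,\delta_{t-1}.\tag{7}
$$

Let $\omega_t^2=\mathbb E\,W_2^2(\mathcal L(\theta_t-m_t|U_t),\mathcal N(0,C_t^s))$. Given $V_t$, we can couple $\theta_t-m_t$ with $\Delta\sim\mathcal N(0,Q_t)$ at mean square cost $L(s+\delta_{t-1})$. To do so, remove the dither, apply (F1) to (7), and use $W_2^2(\mathcal N(0,A),\mathcal N(0,A'))\le\operatorname{tr}(A-A')$ for $A\succeq A'$. Lemma 1 and (F1) then compare $\mathcal L(\Delta|U_t)$ with $\mathcal N(0,C_t)$. Passing to $C_t^s$ costs a further $Ls$. Thus
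$$
\omega_t^2\le L\big(s+\delta_{t-1}+\gamma(U_t)+d^{-1}\log(ed)\big).\tag{8}
$$

Next, let $g$ be a fresh standard Gaussian vector, let $a>0$, and put $\theta'=\theta_t+\sqrt a\,g$. Since $g$ is independent of $V_t$,
$$
h(\theta'|U_t)-h(\theta_t|U_t)=I(g;\theta',U_t)\le I(g;\theta',V_t)=h(\theta'|V_t)-h(\theta_t|V_t).
$$
Also $h(\theta'|V_t)\le h(\theta'-\mu_t|X_t)\le\mathbb Eh_G(Q_t^s+aI)$. By (7), the right side of the last display is therefore at most
$$
\tfrac a2\,\mathbb E\operatorname{tr}(Q_t^s)^{-1}+d\,\delta_{t-1}\le Lad^2+d\,\delta_{t-1}.
$$
By (F2), $h_G(C_t^s+aI)-h(\theta'|U_t)\le\omega_t^2/(2a)$. Add the two bounds, use $h_G(C_t^s)\le h_G(C_t^s+aI)$, and optimize over $a$:
$$
\delta_t\le\delta_{t-1}+L\omega_t.\tag{9}
$$

The learner's output is a function of $V_T$. By orthogonality, (7) and (F1),
$$
\mathcal R-1\ge\mathbb E\operatorname{tr}(\Sigma Q_T^s)-\mathbb E\|\Sigma^{1/2}(\mathbb E[\theta_T|V_T]-\mu_T)\|^2\ge\operatorname{tr}(\Sigma C_T)-L\delta_{T-1}.
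$$
So $\delta_{T-1}\ge\epsilon/(2L)$. On the other hand, suppose that $s$, $d^{-1}\log(ed)$ and all the $\gamma(U_t)$ are at most $\eta\le1$. Then (8) and (9) give $\delta_{T-1}\le L\eta^{2^{-T}}$. Choose $\eta$ small enough that the two bounds conflict, and take $s=\eta$. For large $d$, some $\gamma(U_t)$ must exceed $\eta$, and (6) completes the proof. ∎

**From information to bits.** The following is a one-shot form of Shannon's random coding argument.

**Lemma 3.** *Let $\zeta,u$ be random vectors in a Euclidean space, with $\mathbb E\|\zeta\|^2\le1$, $\|u\|\le1$ and $\mathbb E\langle\zeta,u\rangle\ge\epsilon$. Then some function $Z$ of $\zeta$, described by $L(I(\zeta;u)+1)$ bits, satisfies $\mathbb E\|\mathbb E[\zeta|Z]\|^2\ge\epsilon^2/4$.*

*Proof.* Put $k=4(I(\zeta;u)+2)/\epsilon^2$. Let $u_0=0$, and let $u_1,\dots,u_N$ be independent copies of $u$, independent of $(\zeta,u)$, with $N=\lceil ke^k\rceil$. Let
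$$
p=\mathbb P(\langle\zeta,u_1\rangle\ge\langle\zeta,u\rangle\mid\zeta,u).
$$
If $\zeta$ and $u$ were independent, the event $p\le e^{-k}$ would have probability at most $e^{-k}$. By (F3),
$$
\mathbb P\big(\max_j\langle\zeta,u_j\rangle<\langle\zeta,u\rangle\big)\le\frac{I(\zeta;u)+1}k+e^{-k}\le\frac{\epsilon^2}4 .
$$
The maximum is nonnegative, so Cauchy–Schwarz gives $\mathbb E\max_j\langle\zeta,u_j\rangle\ge\epsilon/2$. Fix a codebook with this property and let $Z$ be the maximizing index. Then $\epsilon/2\le\mathbb E\langle\mathbb E[\zeta|Z],u_Z\rangle\le\mathbb E\|\mathbb E[\zeta|Z]\|$. ∎

*Proof of Theorem 1.* Take the task and the variable $U$ given by Lemma 2. We construct a code for a single input.

*Step 1: exposed inputs.* Let $\beta\le1$ be half the lower bound on $\gamma(U)$. For fixed $x$, let $E_x$ be the set of designs with $x^\top(C-Q)x\ge\beta$, and let $\pi(x)=P^{\otimes n}(E_x)$.

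We have $x^\top(C-Q)x\le\nu\|x\|^2$, and this bound has bounded second moment. Cauchy–Schwarz therefore gives $\frac1n\sum_i\mathbb P(X\in E_{x_i'})\ge c$. For independent $x$ and $X$, the event $\{X\in E_x,\ \pi(x)\le e^{-k}\}$ has probability at most $e^{-k}$. So (F3) and (4) give
$$
c\le P\big(\pi(x)>e^{-k}\big)+\frac{I(X;U)/n+1}{k}.
$$
Taking $k$ to be a large constant multiple of $b$, we obtain
$$
P\big(\pi(x)>e^{-k}\big)\ge c,\qquad b\le k\le Lb.\tag{10}
$$
By Markov's inequality, for a large constant $L_0\ge1$, the set $\mathcal X=\{x:\pi(x)>e^{-k},\ \nu\|x\|^2\le L_0\}$ also has probability at least $c$.

*Step 2: from an input to a subspace.* Draw $x\sim P$, and then draw $N$ conditionally independent designs $X^{(1)},\dots,X^{(N)}$. Their law is $P^{\otimes n}(\cdot\mid E_x)$ if $x\in\mathcal X$, and $P^{\otimes n}$ otherwise. Each conditional law has divergence at most $k$ from $P^{\otimes n}$, so
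$$
I(x;X^{(1)},\dots,X^{(N)})\le Nk .
$$
Let $A(X)=(C-Q)/\nu$, which has norm at most 1. Let $\bar A$ be the average of the $A(X^{(j)})$. Put $a=\beta/(4L_0)$, and let $\Pi$ project on the eigenvectors of $\bar A$ with eigenvalue above $2a$. For $x\in\mathcal X$,
$$
\beta/\nu\le x^\top\bar Ax\le\|\Pi x\|^2+2a\|x\|^2,\qquad\text{so}\qquad\|\Pi x\|^2\ge\beta/(2\nu).\tag{11}
$$

*Step 3: the subspace is small.* Let $H=\mathbb E[\bar A|x]$, and let $r_a(\cdot)$ count the eigenvalues above $a$. Weyl's inequality gives
$$
\operatorname{rank}\Pi\le r_a(\bar A-H)+r_a(H).
$$
Given $x$, the matrices $A(X^{(j)})-H$ are independent and centered. Each is a difference of two matrices between $0$ and $I$, so it has norm at most 1. By (F4) with $\lambda=a$, we have $\mathbb E\,r_a(\bar A-H)\le d\,e^{-Na^2/2}$. This is at most $k$ for $N=\lceil2a^{-2}\log(e+d/k)\rceil$.

If $x\notin\mathcal X$ then $H=0$. Fix $x\in\mathcal X$, let $r=r_a(H)$, and let $\Pi'$ be the corresponding projector. The function $F(X)=\operatorname{tr}(\Pi'A(X))$ satisfies $\mathbb E[F|E_x]\ge ar$. Under $P^{\otimes n}$ it is centered, with martingale decomposition
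$$
F=\sum_i(\mathbb E_i-\mathbb E_{i-1})Y_i,\qquad Y_i=\nu^{-1}\operatorname{tr}\big(\Pi'(Q_{-i}-Q)\big),
$$
where $\mathbb E_i$ conditions on $x_1,\dots,x_i$. By (3), $0\le Y_i\le1$ and $\mathbb E_{i-1}Y_i\le K\nu r$.

Any variable $Y\in[0,1]$ satisfies $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\mathbb EY}$ for $0\le\lambda\le1$. Applying this conditionally to each $\mathbb E_iY_i$ gives $\mathbb Ee^{\lambda F}\le e^{\lambda^2K^4r}$. Since $\pi(x)>e^{-k}$, Jensen's inequality yields
$$
\lambda ar\le k+\lambda^2K^4r .
$$
With $\lambda=a/(2K^4)$ we get $r\le4K^4k/a^2$. Hence $\mathbb E\operatorname{rank}\Pi\le Lk$.

*Step 4: from the subspace to a direction.* Choose, as a function of $\Pi$, a $\frac12$-net of the unit sphere of its range with at most $5^{\operatorname{rank}\Pi}$ points. Let $u$ maximize $\langle x,u\rangle$ over the net, with $u=0$ if $\Pi=0$. Then $\langle x,u\rangle\ge\|\Pi x\|/2$, so (11) gives $\mathbb E\langle x,u\rangle\ge c\sqrt d$. Moreover,
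$$
I(x;u)\le Nk+\log5\cdot\mathbb E\operatorname{rank}\Pi\le Lb\log(e+d/b).
$$
Lemma 3 with $\zeta=x/\sqrt{Kd}$ completes the proof. ∎

**Turning memory into a gain.** The other two theorems follow from one construction.

**Lemma 4.** *Suppose that $t<T$ and that a $B$-bit function $Z$ of $X_t$ satisfies*
$$
d\,\mathbb E\|\mathbb E[Q_t|Z]-C_t\|_F^2\ge\epsilon .
$$
*Put $D=\frac12(\mathbb E[Q_t|Z]-C_t)$. Replace $\Gamma_{t+1}$ by $\Gamma_{t+1}+D$, and leave the other updates unchanged. After rounding, this is a $(B+Ld)$-bit learner with risk at most $\mathcal R_{\rm MAP}-c$.*

*Proof.* Write $\Gamma,X,Q$ for the objects of task $t+1$. Given $Z$, the incoming error $\theta_{t+1}-\hat\theta_t$ has second moment $\Gamma+2D$, which lies between $0$ and $\nu I$. So $\|D\|\le\nu$ and $\Gamma/2\preceq\Gamma+D\preceq\nu I$. The rounding argument thus applies, and it suffices to treat exact updates.

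An update $\hat\theta\mapsto\hat\theta+G(y-X^\top\hat\theta)$ turns an error second moment $\Gamma'$ into
$$
\mathcal E(G,\Gamma')=(I-GX^\top)\Gamma'(I-GX^\top)^\top+GG^\top .
$$
MAP regression with prior covariance $\Gamma'$ uses $G'=\Gamma'XJ^{-1}$, where $J=I+X^\top\Gamma'X$. Completing the square gives
$$
\mathcal E(G,\Gamma')-\mathcal E(G',\Gamma')=(G-G')J(G-G')^\top .
$$
Let $G_0$ correspond to $\Gamma$, and let $G_1$ and $J$ correspond to $\Gamma+D$. Put $F=I-G_0X^\top=Q\Gamma^{-1}$. Then $(G_1-G_0)J=FDX$.

We have $\mathcal E(G,\Gamma+2D)=2\mathcal E(G,\Gamma+D)-\mathcal E(G,\Gamma)$, and $G_0$ is optimal for $\Gamma$. So the second moment of the error falls by a matrix
$$
\Omega\succeq2\,\mathbb E[FDXJ^{-1}X^\top DF^\top]\succeq\nu^{-1}\mathbb E[FD\Psi DF^\top],\qquad\Psi=\nu XX^\top(I+\nu XX^\top)^{-1}.
$$

We first bound $\mathbb E\operatorname{tr}(D\Psi D)$. Let $Y=\nu\sum_ix_ix_i^\top\mathbf 1\{\|x_i\|^2\le L_1d\}$. Independence gives $\mathbb EY^2\preceq L_2\,\mathbb EY$, with $L_2$ depending on $L_1$ and $K$. For every $a$,
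$$
\Psi\succeq Y(I+Y)^{-1}\succeq2aY-a^2Y(I+Y).
$$
Taking $a=1/(1+L_2)$ gives $\mathbb E\Psi\succeq a\,\mathbb EY$. The truncation removes from $\Sigma_{t+1}$ a positive matrix of trace at most $Kd/L_1$. Since $D$ is independent of $X$, a large constant $L_1$ yields
$$
\mathbb E\operatorname{tr}(D\Psi D)\ge a\,n_{t+1}\nu\Big(\frac{\epsilon}{4Kd}-\frac{\nu^2Kd}{L_1}\Big)\ge\frac cd .
$$

Next, $F^{-1}=I+\Gamma XX^\top$ has at most $\nu\|X\|_F^2/L_3$ singular values above $1+L_3$. The mean of this count is at most $Ld/L_3$. Since $\|D\Psi D\|\le\nu^2$, a large constant $L_3$ gives
$$
\operatorname{tr}\Omega\ge\frac1{\nu(1+L_3)^2}\Big(\frac cd-\frac{\nu^2Ld}{L_3}\Big)\ge c .
$$

Each later task $j$ maps $\Omega$ to $\mathbb E[F_j\Omega F_j^\top]\succeq(\mathbb EF_j)\Omega(\mathbb EF_j)^\top$, where $F_j=Q_j\Gamma_j^{-1}$. The singular values of $\mathbb EF_j=C_j\Gamma_j^{-1}$ are at least $c$. Since $\Sigma\succeq I/K$, the final risk falls by a constant. ∎

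*Proof of Theorem 2.* Choose a task $t<T$ and a $b$-bit quantizer whose conditional mean $\hat x$ satisfies $\mathbb E\|\hat x\|^2\ge\epsilon d/2$. Let $Z$ consist of the $n$ quantized inputs of that task. Put
$$
C_-=\mathbb EQ_{-i}\succeq C,\qquad v_i=C_-^{-1}\hat x_i/d,\qquad A=\sum_iv_iv_i^\top .
$$
By Jensen's inequality, $\mathbb Ev_iv_i^\top\preceq LI$ and $\mathbb E\|v_i\|^4\le Ld^2$. Hence $\mathbb E\|A\|_F^2\le Ld^3$.

The matrix $Q_{-i}$ is independent of $(x_i,v_i)$, so $\mathbb E\,v_i^\top Q_{-i}x_i=\mathbb E\|\hat x\|^2/d\ge\epsilon/2$. By (3) and Cauchy–Schwarz,
$$
\mathbb E\,v_i^\top(C-Q)v_i=\mathbb E\frac{(v_i^\top Q_{-i}x_i)^2}{1+x_i^\top Q_{-i}x_i}-\mathbb E\,v_i^\top(C_--C)v_i\ge\frac{\epsilon^2}{4(1+K^3)}-L\nu .
$$
For large $d$, summing over $i$ gives $\mathbb E\operatorname{tr}\big(A(C-\mathbb E[Q|Z])\big)\ge cd$. By Cauchy–Schwarz, $\mathbb E\|C-\mathbb E[Q|Z]\|_F^2\ge c/d$, and Lemma 4 applies. ∎

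*Proof of Theorem 3.* Take the task and the variable $U$ from Lemma 2, and let $X'$ be the matrix of ghosts. Let $A$ be the sum of $x_i'x_i'^\top$ over the indices with $x_i'^\top(C-Q)x_i'>0$. Then
$$
\mathbb E\operatorname{tr}(A(C-Q))=n\gamma(U)\ge cd .
$$
The index set takes $n$ bits, and the ghosts are independent given $(U,X)$. So (4) gives $I(X;A)\le I(X;U)+n\le L(B+d)$.

The matrices $x_i'x_i'^\top-x_ix_i^\top$ are martingale differences for the filtration generated by $(U,x_{\le i},x'_{\le i})$. Thus $\mathbb E\|X'X'^\top-XX^\top\|_F^2\le2nKd^2$, and
$$
\mathbb E\|A\|_F^2\le\mathbb E\|X'X'^\top\|_F^2\le Ld^3 .
$$
Let $\zeta=(C-Q)/(\nu\sqrt d)$, so that $\|\zeta\|_F\le1$. Let $u=A/(L_1d^{3/2})$ if this has Frobenius norm at most 1, and $u=0$ otherwise. Then $\mathbb E\operatorname{tr}(\zeta u)\ge(c-L/L_1)/L_1$, which is a positive constant for large $L_1$. Lemma 3 supplies a function $Z$ of $X$, described by $L(B+d)$ bits, to which Lemma 4 applies. ∎

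## 4. SPECIAL CASE OF CONCENTRATED DATA

Now let $d\to\infty$ with $K$ fixed. Call $B_\star$ the *memory threshold* if $\limsup\operatorname{Gain}(B)\le0$ for every $B=o(B_\star)$, while $\liminf\operatorname{Gain}(LB_\star)>0$ for some constant $L$. From here on, constants may also depend on those in the hypotheses.

**Corollary 1.** *The threshold is $d^2$ if and only if $\rho(b)\to0$ for every $b=o(d)$. This holds when each $P_t$ with $t<T$ belongs to one of the following classes, with constants independent of $d$:*

1. *the $q$-exponentially concentrated laws of [1], for any $q>0$, meaning that $\mathbb P(|\varphi(x)-\mathbb E\varphi(x)|\ge r)\le Le^{-(r/L)^q}$ for all 1-Lipschitz $\varphi$ and all $r>0$;*
2. *sub-Gaussian laws, meaning that $\mathbb Ee^{\langle u,x\rangle^2/L}\le2$ for all unit vectors $u$;*
3. *log-concave laws.*

*Proof.* Rounding to a net of a ball shows that $\rho(Ld)\ge c$ for every input law. Also, $b=o(d)$ implies $b\log(e+d/b)=o(d)$. The equivalence therefore follows from Theorems 1 and 2.

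Let $Z$ be a $b$-bit function of $x$. In class 2, Jensen's inequality gives $\|\mathbb E[x|Z=z]\|^2\le L\log(2/\mathbb P(Z=z))$. Averaging over $z$ gives $\mathbb E\|\mathbb E[x|Z]\|^2\le L(b+1)$.

For the other classes we may center $x$, since $\|\mathbb Ex\|^2\le K$. Let $Y_s=\sqrt s\,x+g$, with $g$ standard Gaussian. The I–MMSE identity [22] states that $\frac{d}{ds}I(x;Y_s)=\frac12\mathbb E\|x-\mathbb E[x|Y_s]\|^2$, and this error decreases in $s$. Applying it with and without conditioning on $Z$ gives
$$
\tfrac s2\mathbb E\|x-\mathbb E[x|Y_s]\|^2\le I(x;Y_s)\le b+I(x;Y_s|Z)\le b+\tfrac s2\mathbb E\|x-\mathbb E[x|Z]\|^2 .
$$
That is,
$$
\mathbb E\|\mathbb E[x|Z]\|^2\le\mathbb E\|\mathbb E[x|Y_s]\|^2+2b/s.\tag{12}
$$

In class 1, let $x^j$ be a coordinate and let $f_j(Y_s)=\mathbb E[x^j|Y_s]$. The function $\varphi(x)=\mathbb E_g\operatorname{sign}f_j(\sqrt s\,x+g)$ is $\sqrt s$-Lipschitz, as one sees by differentiating the Gaussian density. Therefore
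$$
\mathbb E|f_j|=\operatorname{Cov}(x^j,\varphi(x))\le L\sqrt s .
$$
Also $\mathbb Ef_j^4\le\mathbb E(x^j)^4\le L$. Hölder's inequality gives $\mathbb Ef_j^2\le Ls^{1/3}$, so $\mathbb E\|\mathbb E[x|Y_s]\|^2\le Ls^{1/3}d$.

In class 3, $x$ is a bounded linear image of an isotropic log-concave vector, so it suffices to treat the isotropic case. There, Guan [23] proved that $\mathbb E\operatorname{tr}[\operatorname{Cov}(x|Y_s)^2]\le Ld$ for all $s>0$. This quantity is the derivative in $s$ of $\mathbb E\|\mathbb E[x|Y_s]\|^2$, which is therefore at most $Lsd$.

In both cases, divide (12) by $d$, let $d\to\infty$, and then let $s\to0$. ∎

**Identity covariance.** Suppose that $\Sigma_t=\Sigma=I$, $\Lambda_t=(S_t/d)I$ and $n_t/d\to\alpha_t$. Suppose also that, for each task,
$$
\sup_{0\preceq A\preceq I/d}\mathbb E|x^\top Ax-\operatorname{tr}A|\to0.\tag{13}
$$
This holds in class 1, because $\|A^{1/2}x\|$ then has variance $O(1/d)$. Define $e_0=0$ and $e_t>0$ by
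$$
\frac1{e_t}=\frac1{e_{t-1}+S_t}+\frac{\alpha_t}{\sigma^2+e_t}.\tag{14}
$$

**Corollary 2.** *For $d\ll B\ll B_\star$, the least risk of any $B$-bit learner tends to $\sigma^2+e_T$. It is attained, after rounding, by successively minimizing*
$$
\frac1{n_t}\|y_t-X_t^\top\theta\|^2+\lambda_t\|\theta-\hat\theta_{t-1}\|^2,\qquad\lambda_t=\frac{\sigma^2d}{n_t(e_{t-1}+S_t)} .
$$

*Proof.* Let $\|\cdot\|_1$ be the trace norm, and suppose that $\|\Gamma-(v/d)I\|_1\to0$ for some $v>0$. Apply Lemma 1 with $U$ constant, so that the ghosts are fresh inputs. By (3) and bounded differences, $\operatorname{tr}Q$ concentrates. With (13), this gives $\gamma\to0$.

The eigenvalues of $C$ and $\tilde C$ are of order $1/d$, so Lemma 1 yields $\|C-\tilde C\|_1\to0$. Restoring $\sigma$,
$$
\tilde C^{-1}=\Gamma^{-1}+n\,\mathbb E\frac{xx^\top}{\sigma^2+x^\top Cx}.
$$
An equation of this form appears in the replica analysis of [24]. By (13),
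$$
\Big\|C-\frac1d\Big(\frac1v+\frac{\alpha}{\sigma^2+\operatorname{tr}C}\Big)^{-1}I\Big\|_1\to0 .
$$
So every limit point $e$ of $\operatorname{tr}C$ solves $e/v+\alpha e/(\sigma^2+e)=1$, which has one positive root. Induction gives $\|C_t-(e_t/d)I\|_1\to0$, and the limit of the least risk follows.

For a scalar prior covariance $\Gamma$ and an incoming second moment $\Gamma'$, the outgoing second moment is $\mathbb E[Q+F(\Gamma'-\Gamma)F^\top]$, with $\|F\|\le1$. The same induction therefore applies to the stated estimator. ∎

**Streaming.** Consider a fixed teacher with prior mismatch $S$, and a learner that reads $\alpha d$ such samples once, using $o(B_\star)$ bits throughout. It satisfies Definition 1 for every split of the stream into $T$ nearly equal tasks. Equation (14) is then the implicit Euler scheme for $(1/e)'=1/(\sigma^2+e)$. Letting $d\to\infty$ and then $T\to\infty$ shows that excess risk $e<S$ requires
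$$
\alpha\ge\log(S/e)+\sigma^2(1/e-1/S).
$$
A single batch needs only $\alpha=1-e/S+\sigma^2(1/e-1/S)$. Staying below the threshold thus costs at least $\log(S/e)-1+e/S$ extra samples per dimension, at every noise level.

## 5. EXTENSION TO LOW-DIMENSIONAL DATA

Features are often computed from raw inputs of much smaller dimension. In that case we again obtain the threshold with no logarithmic loss.

**Corollary 3.** *Let $x=\Phi_t(z)$ for $t<T$, where $z$ is uniform on the unit sphere of $\mathbb R^p$ and $\Phi_t$ is $L\sqrt d$-Lipschitz. If $p\le d$ and $p\to\infty$, the threshold is $dp$.*

*Proof.* Rounding $z$ to a net of small constant mesh gives $\rho(Lp)\ge c$, so Theorem 2 applies.

Suppose that some $B=o(dp)$ gains a constant along a subsequence. By (10), for some task and for independent $x$ and $X$,
$$
\mathbb P\big(x^\top(C-Q)x\ge\beta\big)\ge c\,e^{-o(p)} .
$$
The hypotheses give $\|\Phi_t\|\le L\sqrt d$ everywhere. Given $X$, the quadratic form is thus an $L$-Lipschitz function of $z$, with mean $\operatorname{tr}(\Sigma_t(C-Q))$. By Lévy's inequality [25], it exceeds this mean by $\beta/2$ with probability at most $2e^{-cp}$. By (3) and bounded differences, the mean exceeds $\beta/2$ with probability at most $e^{-cd}$. Since $p\le d$, this is a contradiction. ∎

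**Polynomial kernels.** Let $\Phi$ be an orthonormal basis of the spherical harmonics of a fixed degree $\ell\ge2$. Then $d\asymp p^\ell$, the second moment matrix is $I$, and $\|\Phi\|^2=d$. By symmetry, the derivative along any unit tangent vector has squared norm $d\,\ell(\ell+p-2)/(p-1)\le\ell^2d$. So the threshold is $d^{1+1/\ell}$, and Lévy's inequality also gives (13).

These features and standard Gaussian inputs therefore have the same limiting optimal risk for $d\ll B\ll d^{1+1/\ell}$. For $d^{1+1/\ell}\ll B\ll d^2$, their optimal risks differ by a constant. Replacing such features by Gaussian ones is valid up to the size of the raw data set, and fails beyond it.

**The logarithm in Theorem 1.** Take $T=2$, $n_1=d$, $\sigma=1$ and $\Lambda_1=I/d$. Let $x$ be $\sqrt d$ times a standard basis vector with uniform index $J$. Then
$$
\rho(b)\le\sup_Z\mathbb E\max_j\mathbb P(J=j|Z)\le2^b/d .
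$$
The counts $N_j$ of the indices in the first task take at most $4^d$ joint values, and they determine $Q_1$. Moreover,
$$
d\,\mathbb E\|Q_1-C_1\|_F^2=\operatorname{Var}\frac1{1+N_1}\ge c .
$$
Lemma 4 gives $\operatorname{Gain}(Ld)\ge c$, although $\rho(b)\to0$ for every $b=o(\log d)$. So the logarithm in Theorem 1 cannot be replaced by a factor of smaller order.

## 6. CONCLUSION AND OUTLOOK

For every input distribution satisfying the moment bounds, the previous weights are an asymptotically optimal prior until the memory is, up to a logarithm, large enough for a coarse copy of the inputs. For concentrated data, the covariance determines the risk below this point. The rate–distortion curve determines where the point lies.

Our results assume a Gaussian linear teacher with positive noise, one output and a bounded number of tasks. They locate the threshold but do not give the best gain above it. It also remains open whether the logarithm in Theorem 1 is needed when an input takes far more than $\log d$ bits to encode.
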